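# Streaming the Rerandomized Hadamard Transform: Tight Tradeoffs between Time, Space and Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Subsampled Randomized Hadamard Transform (SRHT) compresses a vector of length $m$ to length $q$ in $O(m\log q)$ operations. The online hashing method FROSH relies on doing this in one pass with $O(q)$ space. Many applications strengthen the SRHT with a second or third round of random signs and Hadamard transforms, which costs little when the whole vector is in memory. In this paper, we ask whether these rerandomized transforms can still be streamed efficiently, and we prove that they cannot. With $M\ge 3q$ registers and $P$ passes, the optimal time for the two-round SRHT is $\widetilde\Theta(Pm+m\min\{q,m/(PM)\})$. In particular, with one pass, $O(q)$ space and $q\le\sqrt m$, it is as slow as a dense matrix up to logarithmic factors. The lower bound is unconditional, permits unlimited preprocessing of the random signs, and holds even if only a small constant fraction of the output energy is required. We also determine the cost of two rounds for every choice of sampled rows, and show that no choice helps for three or more rounds. In contrast, one round can be streamed in $O(m\log q)$ time with no space beyond its $q$ outputs.

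## 1 INTRODUCTION

Sketching replaces a large data matrix by a small one on which learning is cheap. Online Sketching Hashing [13] uses it to train hash functions on streaming data, and its cost is dominated by the Frequent Directions (FD) sketch [14]. Chen, King and Lyu [7] accelerated the training in their method FROSH by compressing each chunk of data with an SRHT before passing it to FD. A standard fast transform would have to store the chunk. They avoid this with an implementation that reads the chunk once and uses space proportional to the output.

One round of random signs is not always enough, however. The transform is often *rerandomized*, so that the signs and the Hadamard matrix are applied two or three times before sampling [4, 5, 9, 23]. Offline, each extra round is one more fast transform. It is therefore natural to ask whether the streaming implementation extends to these variants, perhaps with a larger buffer, a few more passes, or an approximate output.

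Existing lower bounds do not answer this question. Classical time-space tradeoffs for transforms [1, 19] require the memory to be smaller than the output, whereas a sketch is kept in memory. Counting circuits does not suffice either, because the transform has only $O(m)$ random bits and does have a circuit of size $O(m\log m)$. We make three contributions.

- First, we determine the streaming cost of the two-round SRHT up to logarithmic factors, jointly in the input length, output length, space, number of passes and accuracy. To our knowledge, this is the first polynomially superlinear lower bound for a subsampled fast transform whose output fits in memory.
- Second, we identify the role of the sampled rows. For two rounds, the cost is governed by the number of memory-sized windows that they meet. For three or more rounds, the lower bound holds for every set of rows.
- Third, we remove the input buffer from the one-round implementation of [7]. The resulting space is exactly optimal, and the time remains $O(m\log q)$.

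Section 2 reviews earlier work. Section 3 states the results, gives the algorithms and proves the lower bounds. Section 4 draws the consequences for online hashing, and Section 5 concludes.

**Notation.** Let $[n]=\{0,\ldots,n-1\}$, and let $m\ge2$ be a power of two. We write $i\oplus j$ for bitwise XOR and $\langle i,j\rangle$ for the inner product of binary expansions. For a power of two $L$, the orthogonal Hadamard matrix $\mathbf H_L$ has entries $(-1)^{\langle i,j\rangle}/\sqrt L$, and $\mathbf H=\mathbf H_m$. For a matrix $\mathbf A$, let $\mathbf A_W$ consist of its columns in $W$, and let $\|\mathbf A\|_2$ and $\|\mathbf A\|_F$ be its spectral and Frobenius norms. For a power of two $L\le m$, an *$L$-window* is a set $wL+[L]$ with $w\in[m/L]$. A tilde hides powers of $\log m$.

## 2 RELATED WORK

In this section, we recall how the SRHT is streamed, define its rerandomized variants, and discuss the techniques closest to ours.

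### 2.1 FAST TRANSFORM IN ONLINE HASHING

Let $\mathcal S\subseteq[m]$ have size $q$, and let $\mathbf S\in\{0,1\}^{q\times m}$ select the coordinates in $\mathcal S$. Let $\mathbf D_1,\ldots,\mathbf D_k$ be diagonal matrices of independent uniform signs. The *$k$-round transform* is

$$\mathbf\Phi=\sqrt{m/q}\;\mathbf S\,\mathbf H\mathbf D_k\cdots\mathbf H\mathbf D_2\,\mathbf H\mathbf D_1. \tag{1}$$

It satisfies $\|\mathbf\Phi\|_F^2=m$. In the SRHT, the set $\mathcal S$ is uniformly random.

For $k=1$, pruning the fast transform gives time $O(m\log q)$ [2, 17]. The implementation in [7, Section 3.2] attains this time in one pass. It uses the fact that all aligned $p\times p$ blocks of $\mathbf H$ are equal up to sign, and it keeps $q$ outputs together with a buffer of length $p\in[q/2,q]$.

### 2.2 RERANDOMIZED TRANSFORMS

Three rounds serve as a fast rotation in cross-polytope hashing [4]. Recent work analyzes repeated rounds for quantization [5] and proves subspace embedding guarantees for the two-round SRHT [23]. The survey [9] defines subsampled transforms with any number of rounds, and states the faster pruned algorithm for a single round. We know of no study of the streaming cost for $k\ge2$.

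### 2.3 TRADEOFFS AND IN-PLACE COMPUTATION

Tompa [19] and Abrahamson [1] proved quadratic time-space tradeoffs for problems such as convolution and the Fourier transform. Their arguments limit the number of outputs produced in a short time interval, and give no superlinear bound once all outputs fit in memory.

We instead count separately in each block of inputs and add the results, in the spirit of Nechiporuk [15]. The closest precedent is the rigidity bound of Goldreich and Tal [10]. They exploit the fact that suitable submatrices of a random Toeplitz matrix have high entropy although the whole matrix has little.

Our two-round algorithm builds on sectioned convolution [18]. Our one-round algorithm borrows occupied registers as work space and then undoes the change. This idea is familiar from catalytic computation [6] and in-place algebra [8, 11].

## 3 STREAMING THE RERANDOMIZED TRANSFORM

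### 3.1 MOTIVATION, MODEL AND RESULTS

For $k=2$, the entry of $\mathbf\Phi$ in row $s$ and column $i$ is $\pm g(s\oplus i)$, where $g$ is a random function. If $\mathcal S$ is random and $qL\ll m$, then most of the values $s\oplus i$ within an $L$-window are distinct. Each window thus looks like an unstructured matrix. All windows share the same $g$, which an offline algorithm exploits. We will show that an algorithm with little memory must pay for this randomness again in every window.

A *program* has $M$ real registers, initially zero, and is a sequence of instructions of the two forms

$$z_i\leftarrow\alpha z_j+\beta z_l,\qquad z_i\leftarrow\alpha z_j+\beta\cdot(\text{next entry of the stream}).$$

The second form is a *read*. A $P$-pass program reads $x_0,\ldots,x_{m-1}$ in order $P$ times. Its *time* $T$ is its number of instructions, so $T\ge Pm$. The program, including its real coefficients, may depend arbitrarily on $\mathbf\Phi$. Preparing and storing it are free.

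The program *computes* $\mathbf\Phi$ if $q$ of its registers finally hold $\mathbf\Phi\mathbf x$. More generally, let its final state be $\mathbf K\mathbf x$. For $0<\gamma\le1$, it *captures a fraction $\gamma$* of $\mathbf\Phi$ if

$$\min_{\mathbf R\in\mathbb R^{q\times M}}\|\mathbf\Phi-\mathbf R\mathbf K\|_F^2\le(1-\gamma)\|\mathbf\Phi\|_F^2. \tag{2}$$

The decoder $\mathbf R$ is also free. This matters for covariance sketching, where any rotation of $\mathbf\Phi\mathbf x$ is equally useful.

Two quantities govern the results. The first is

$$\tau=Pm+\gamma m\min\Big\{q,\frac{\gamma m}{PM}\Big\}. \tag{3}$$

The second is the number $N(L)$ of $L$-windows that meet $\mathcal S$. For real $L\ge1$, we first round $\min\{L,m\}$ down to a power of two. Note that $N(L)/2\le N(2L)\le N(L)$.

Below, "with high probability" means with probability $1-O(m^{-2})$. The lower bounds in Theorems 2 and 3 hold simultaneously for all $M$, $P$ and $\gamma$. Their upper bounds assume $3q\le M\le m$.

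**Theorem 1 (One round).** *Let $k=1$. For every $\mathcal S$ and $\mathbf D_1$, a one-pass program with exactly $q$ registers computes $\mathbf\Phi$ in time at most $m(2\log_2q+5)$.*

**Theorem 2 (Two rounds).** *Let $k=2$.*

*(a) Fix any $\mathcal S$. With high probability, the least time $T$ of a $P$-pass program with $M$ registers that computes $\mathbf\Phi$ satisfies*

$$\Omega\Big(Pm+\frac{m\,N(PM)}{\log m}\Big)\le T\le O\big(Pm+m\,N(PM)\log m\big).$$

*(b) Let $\mathcal S$ be uniformly random. With high probability, the least time $T$ of such a program that captures a fraction $\gamma$ of $\mathbf\Phi$ satisfies*

$$\Omega(\tau/\log^2m)\le T\le O(\tau\log m).$$

**Theorem 3 (Three or more rounds).** *Fix any $k\ge3$ and any $\mathcal S$. With high probability, every $P$-pass program with $M$ registers that captures a fraction $\gamma$ of $\mathbf\Phi$ takes time $\Omega(\tau/\log^4m)$. For $k=3$ and $P=\gamma=1$, time $O(\tau\log m)$ suffices.*

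**Remark 1.** Minimizing Eq. (3) over $P$ with $\gamma=1$ shows that, with any number of passes, the two-round SRHT takes time

$$\widetilde\Theta\big(m\min\{q,\sqrt{m/M}\}\big).$$

Nearly linear time therefore requires either a polylogarithmic output or memory for nearly the whole input. On the other hand, Theorem 2(a) gives nearly linear time for the consecutive rows $\mathcal S=[q]$. Theorem 3 shows that this exception disappears with a third round.

**Remark 2.** For exact computation, linearity is no restriction. Consider an algorithm on $M$ real registers that also multiplies, divides and branches on comparisons. Some computation path is followed by a set of inputs of positive measure. Along that path the outputs are rational functions, so they equal $\mathbf\Phi\mathbf x$ identically. Replacing each register by its differential at one such input gives a program in our model, with no more time, space or passes.

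For approximate computation, nonlinear steps such as quantizing the buffer might help. To cover them, define a *bit program* to have a state of $M$ bits. Its instructions come from a set of at most $m^c$ maps, where $c$ is a constant and the set is fixed before $\mathbf\Phi$ is drawn. Each map updates the state as an arbitrary function of the state, or of the state and the next entry. The instruction sequence may depend arbitrarily on $\mathbf\Phi$, but not on $\mathbf x$. This includes straight-line code on words of $O(\log m)$ bits with polynomially many registers.

**Theorem 4 (Nonlinear programs).** *Let $\mathbf\Phi$ be as in Theorem 2(b) or Theorem 3, and fix $M$. With high probability, the respective lower bound with $P=1$ holds for every one-pass bit program whose final state determines an estimate $\hat{\mathbf y}$ with*

$$\mathbb E\|\mathbf\Phi\mathbf x-\hat{\mathbf y}\|_2^2\le(1-\gamma)m,$$

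*where $\mathbf x$ is uniform in $\{\pm1\}^m$. The decoder may depend arbitrarily on $\mathbf\Phi$.*

### 3.2 IMPLEMENTATION OF THE TRANSFORMS

Algorithm 1 adds selected Hadamard coefficients to registers that may already hold other values. It consumes values $y_0,y_1,\ldots$ in order, with prescribed weights $c_0,c_1,\ldots$.

---

**Algorithm 1** Accumulation without a buffer, $\mathrm{ADD}(a,\mathcal R,z)$

**Input:** A nonempty set $\mathcal R\subseteq[2^a]$ and distinct registers $(z_s)_{s\in\mathcal R}$

1. If $a=0$, take the next value $y_i$, set $z_0\leftarrow z_0+c_iy_i$, and return.
2. Let $h=2^{a-1}$ and $\mathcal R'=\{s\bmod h:s\in\mathcal R\}$. Call $s\in\mathcal R'$ *low* if only $s$ lies in $\mathcal R$, *high* if only $s+h$ does, and *paired* if both do.
3. For paired $s$, set $(z_s,z_{s+h})\leftarrow\frac12(z_s+z_{s+h},\,z_s-z_{s+h})$.
4. Call $\mathrm{ADD}$ on $(a-1,\mathcal R')$, using $z_s$ for low or paired $s$ and $z_{s+h}$ for high $s$.
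5. For high $s$, negate $z_{s+h}$.
6. Call $\mathrm{ADD}$ on $(a-1,\mathcal R')$, using $z_s$ for low $s$ and $z_{s+h}$ for high or paired $s$.
7. For high $s$, negate $z_{s+h}$.
8. For paired $s$, set $(z_s,z_{s+h})\leftarrow(z_s+z_{s+h},\,z_s-z_{s+h})$.

---

*Proof of Theorem 1.* We claim that Algorithm 1 increases each $z_s$ by $\sum_{i\in[2^a]}(-1)^{\langle s,i\rangle}c_iy_i$. This is clear for $a=0$. For $a>0$, let $\sigma_s$ and $\sigma_s'$ be the increments made by steps 4 and 6 for $s\in\mathcal R'$. By induction, the required increments are $\sigma_s+\sigma_s'$ at $s$ and $\sigma_s-\sigma_s'$ at $s+h$.

A low register receives the first directly. A high register receives the second because of the two negations. For a pair, step 8 inverts step 3 and maps $(\sigma_s,\sigma_s')$ to the two required increments. This proves the claim.

Each pair update takes two instructions and no extra register. For example, step 8 is $z_s\leftarrow z_s+z_{s+h}$ followed by $z_{s+h}\leftarrow z_s-2z_{s+h}$. Hence a call with $a\ge1$ uses at most $2|\mathcal R|$ instructions outside its recursive calls.

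Now start with $2^a=m$, $\mathcal R=\mathcal S$, $y_i=x_i$ and $c_i=(\mathbf D_1)_{ii}/\sqrt q$. The result is $\mathbf\Phi\mathbf x$, and the time is at most

$$m+\sum_{a=1}^{\log_2m}\frac m{2^a}\cdot2\min\{2^a,q\}\le m(2\log_2q+5).\qquad\square$$

For two rounds, each pass handles one group of frequencies. Let $p$ be the largest power of two not exceeding $M/3$, so that $p>M/6\ge q/2$. Let $J\le m/p$ be a power of two, and put $L=Jp$. We write the index $wL+jp+u$ as $(w,j,u)$, where $j\in[J]$ and $u\in[p]$. Let $\mathbf y=\mathbf D_1\mathbf x$, with blocks $\mathbf y_{w,j}\in\mathbb R^p$.

Put $\mathbf G=\mathbf H\mathbf D_2\mathbf H$. Since $\mathbf H=\mathbf H_{m/L}\otimes\mathbf H_L$, the $(w',w)$-th $L\times L$ block of $\mathbf G$ is

$$\mathbf H_L\mathbf\Lambda_{w'\oplus w}\mathbf H_L,\qquad\text{where}\quad\mathbf\Lambda_w=\frac Lm\sum_{v\in[m/L]}(-1)^{\langle v,w\rangle}\mathbf D_2^{(v)} \tag{4}$$

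and $\mathbf D_2^{(v)}$ is the $v$-th $L\times L$ diagonal block of $\mathbf D_2$. The matrices $\mathbf\Lambda_w$ are diagonal and contain $m$ constants in total. Let $\mathbf\Lambda_{w,\xi}$ be the $\xi$-th $p\times p$ diagonal block of $\mathbf\Lambda_w$, and let $\mathbf h_\xi$ be the $\xi$-th column of $\mathbf H_J$.

---

**Algorithm 2** One pass of the two-round transform

**Input:** A frequency $\xi\in[J]$, output registers $(z_s)_{s\in\mathcal S}$, and buffers $\mathbf f,\mathbf e\in\mathbb R^p$

For $w=0,\ldots,m/L-1$:

1. Read window $w$, accumulating $\mathbf f=\sum_{j\in[J]}\mathbf h_\xi(j)\,\mathbf y_{w,j}$.
2. Set $\mathbf f\leftarrow\mathbf H_p\mathbf f$ in place.
3. For each window $w'$ that meets $\mathcal S$, compute $\mathbf e=\mathbf H_p\mathbf\Lambda_{w'\oplus w,\xi}\mathbf f$, and add $\sqrt{m/q}\,\mathbf h_\xi(j)\,e_u$ to $z_s$ for every $s=(w',j,u)\in\mathcal S$.

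---

*Proof of the upper bounds in Theorems 2 and 3.* The matrices $\mathbf E_\xi=\mathbf I_{m/L}\otimes\mathbf h_\xi\mathbf h_\xi^T\otimes\mathbf I_p$ are mutually orthogonal projectors with sum $\mathbf I$. Window $w$ of $\mathbf E_\xi\mathbf y$ equals $\mathbf h_\xi\otimes\mathbf f$, with $\mathbf f$ as in step 1. The block in Eq. (4) maps it to

$$\mathbf h_\xi\otimes\mathbf H_p\mathbf\Lambda_{w'\oplus w,\xi}\mathbf H_p\mathbf f.$$

Thus Algorithm 2 adds $\mathbf\Phi\mathbf D_1\mathbf E_\xi\mathbf D_1\mathbf x$ to the outputs. It uses $q+2p\le M$ registers. Each window costs $L+O(N(L)\,p\log m)$ instructions, so the pass costs $m+O(mN(L)J^{-1}\log m)$.

Choose $J$ as the largest power of two not exceeding $\min\{P/\gamma,m/p\}$. The numbers $\|\mathbf\Phi\mathbf D_1\mathbf E_\xi\|_F^2$ sum to $m$. Run Algorithm 2 for the $P'=\min\{P,J\}$ frequencies with the largest values, and let any remaining passes do nothing. The squared Frobenius error is at most $(1-P'/J)m\le(1-\gamma)m$, and the time is

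$$Pm+O\big((P'/J)\,m\,N(L)\log m\big). \tag{5}$$

If $L=m$, then $N(L)=1$ and both upper bounds of Theorem 2 follow. Otherwise $J>P/(2\gamma)$, so $P'/J<2\gamma$ and $L>PM/(12\gamma)$. Part (b) follows from Eq. (5) and $N(L)\le\min\{q,m/L\}$. For $\gamma=1$ the output is exact and $N(L)\le16N(PM)$, which gives part (a).

For $k=3$, take $J=1$. After steps 1 and 2 for a window, compute $\mathbf e$ for *every* $w'$ in increasing order. This generates, block by block, the contribution of that window to $\mathbf G\mathbf y$. Feed its entries to Algorithm 1 with $\mathcal R=\mathcal S$ and weights $(\mathbf D_3)_{ii}/\sqrt q$. Each of the $m/p$ windows costs $O(m\log m)$, for a total of $O(m^2M^{-1}\log m)$. Alternatively, dense multiplication costs $m(q+1)$. The better of the two is $O(\tau\log m)$. $\square$

### 3.3 LOWER BOUND ANALYSIS

Besides the scalar inequalities of Hoeffding [12], we use three known results. The first is Warren's bound, in the form that allows zero signs.

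**Theorem 5 ([3, 22]).** *Let $s\ge v$. Any $s$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDs/v)^v$ sign patterns in $\{-,0,+\}^s$.*

**Theorem 6 (Ledoux; see [20]).** *Let $f:\mathbb R^m\to\mathbb R$ be convex and $\lambda$-Lipschitz, and let $\boldsymbol\delta$ be uniform in $\{\pm1\}^m$. For $u>0$,*

$$\mathbb P\big(f(\boldsymbol\delta)>\mathbb Ef(\boldsymbol\delta)+\lambda\sqrt{8u}\big)\le e^{-u}.$$

**Theorem 7 ([21, Theorem 4.1.1]).** *Let $\mathbf A_j$ be fixed $n_1\times n_2$ matrices, let $\delta_j$ be independent uniform signs, and let $v\ge\max\{\|\sum_j\mathbf A_j\mathbf A_j^T\|_2,\|\sum_j\mathbf A_j^T\mathbf A_j\|_2\}$. For $u>0$,*

$$\mathbb P\Big(\big\|\textstyle\sum_j\delta_j\mathbf A_j\big\|_2^2>2vu\Big)\le(n_1+n_2)e^{-u}.$$

We first describe what a program retains about one window. Fix a power of two $L\le m$. Cut the program just before each read of the first entry of an $L$-window. The instructions before the first read act on zeros and can be discarded. Each window $W$ then owns $P$ *segments*, each beginning with a read and containing $L$ reads. Let $T_W\ge L$ be their total length.

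Run each of these segments separately from zero registers, and stack the $P$ resulting states as $\mathbf K^W\mathbf x_W$. Let $\mathbf\Pi^W$ be the orthogonal projector onto the row space of $\mathbf K^W\in\mathbb R^{PM\times L}$. It has rank at most $PM$ and depends only on the segments owned by $W$.

**Lemma 1.** *If a program captures a fraction $\gamma$ of $\mathbf\Phi$, then $\gamma m\le\sum_W\|\mathbf\Phi_W\mathbf\Pi^W\|_F^2$.*

*Proof of Lemma 1.* By linearity, the state after a segment is a linear image of the incoming state plus the result of running the segment from zero. The final state is therefore a sum of linear images of the vectors $\mathbf K^W\mathbf x_W$. Hence $(\mathbf R\mathbf K)_W(\mathbf I-\mathbf\Pi^W)=\mathbf 0$ for every decoder $\mathbf R$, and

$$\|\mathbf\Phi-\mathbf R\mathbf K\|_F^2\ge\sum_W\|\mathbf\Phi_W(\mathbf I-\mathbf\Pi^W)\|_F^2=m-\sum_W\|\mathbf\Phi_W\mathbf\Pi^W\|_F^2.$$

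Comparing with Eq. (2) proves the lemma. $\square$

Next, short segments produce few essentially different projectors, even with unrestricted real coefficients.

**Lemma 2.** *Fix $L,M,P,t$ with $PM\le L\le m$ and $L\le t\le m^2$. Among the projectors produced by $P$ segments of total length $t$, there is a set of at most $m^{28t}$ that approximates all the others within $1/m$ in spectral norm.*

*Proof of Lemma 2.* Fix the type and register indices of every instruction. There are at most $(2m^3)^t$ choices, and the types determine the segment boundaries. Fix also a set of rows of $\mathbf K^W$, in one of $2^{PM}\le2^t$ ways. Call the corresponding submatrix $\mathbf A$, and consider the coefficient choices for which its rows form a basis of the row space. An empty basis gives the zero projector. Otherwise,

$$\mathbf\Pi^W=\mathbf Q/\Delta,\qquad\mathbf Q=\mathbf A^T\operatorname{adj}(\mathbf A\mathbf A^T)\mathbf A,\qquad\Delta=\det(\mathbf A\mathbf A^T)>0.$$

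The entries of $\mathbf A$ are polynomials of degree at most $t$ in the $2t$ coefficients. Hence $\Delta$ and the entries of $\mathbf Q$ have degree at most $2mt$.

Consider the polynomials $Q_{ij}-\theta\Delta$ for all $i,j$ and all $\theta\in m^{-2}\mathbb Z\cap[-1,1]$. Repeating some if necessary, there are $3m^4\ge2t$ of them. By Theorem 5, they take at most $(24em^5)^{2t}$ sign patterns. Two projectors with the same pattern differ by at most $m^{-2}$ in each entry, and so by at most $1/m$ in spectral norm. Keeping one projector for each pattern that occurs leaves at most

$$(4m^3)^t(24em^5)^{2t}\le(2^{15}m^{13})^t\le m^{28t}$$

projectors. $\square$

We now use the randomness of $\mathbf D_2$. For $k\ge2$, write

$$\mathbf\Phi=\sqrt{m/q}\;\mathbf U\mathbf D_2\mathbf H\mathbf D_1,\qquad\mathbf U=\mathbf S\,\mathbf H\mathbf D_k\cdots\mathbf H\mathbf D_3\,\mathbf H,$$

where $\mathbf U=\mathbf S\mathbf H$ if $k=2$. Let $\mathbf u_i$ be the columns of $\mathbf U$, and define

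$$\nu=\frac mq\max_i\|\mathbf u_i\|_2^2,\qquad\kappa_L=L\max_C\|\mathbf U_C\|_2^2, \tag{6}$$

where $C$ ranges over the $L$ residue classes modulo $L$ in $[m]$. Both quantities are at least $1$, because $\mathbf U$ has orthonormal rows. In the next two lemmas, $\mathbf U$ and $\mathbf D_1$ are fixed.

**Lemma 3.** *Let $W$ be an $L$-window, and fix $\mathbf X\in\mathbb R^{L\times L}$ with $\|\mathbf X\|_2\le1$. For $u>0$, with probability at least $1-e^{-u}$,*

$$\|\mathbf\Phi_W\mathbf X\|_F\le\sqrt\nu\,\|\mathbf X\|_F+\sqrt{8\kappa_Lu/q}.$$

*Proof of Lemma 3.* Let $\mathbf V=(\mathbf H\mathbf D_1)_W$, with rows $\mathbf v^i$. Define the seminorm

$$f(\boldsymbol\delta)=\sqrt{m/q}\,\|\mathbf U\operatorname{diag}(\boldsymbol\delta)\mathbf V\mathbf X\|_F.$$

Since $\mathbf V$ has orthonormal columns, uniform signs give

$$\mathbb Ef^2=\frac mq\sum_i\|\mathbf u_i\|_2^2\,\|\mathbf v^i\mathbf X\|_2^2\le\nu\|\mathbf X\|_F^2.$$

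Let $w_0$ be the first index of $W$, and put $\epsilon_i=(-1)^{\langle i,w_0\rangle}$. Summing characters over $W$ shows that $(\mathbf V\mathbf V^T)_{ij}$ equals $\epsilon_i\epsilon_jL/m$ if $i\equiv j\pmod L$, and is zero otherwise. Thus, for every real $\boldsymbol\delta$,

$$f(\boldsymbol\delta)^2\le\frac mq\|\mathbf U\operatorname{diag}(\boldsymbol\delta)\mathbf V\|_F^2=\frac Lq\sum_C\Big\|\sum_{i\in C}\epsilon_i\delta_i\mathbf u_i\Big\|_2^2\le\frac{\kappa_L}q\|\boldsymbol\delta\|_2^2.$$

So $f$ is convex and $\sqrt{\kappa_L/q}$-Lipschitz, and Theorem 6 applies. $\square$

Combining the three lemmas gives the central inequality.

**Lemma 4.** *With probability at least $1-2m^{-3}$, every program that captures a fraction $\gamma$ of $\mathbf\Phi$ satisfies, for every power of two $L\le m$,*

$$\gamma\le\frac{8\nu PM}L+\frac{576\,\kappa_L\,T\ln m}{qm}. \tag{7}$$

*In particular, if $16\nu PM/\gamma\le L\le m$, then*

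$$T\ge\frac{\gamma qm}{1152\,\kappa_L\ln m}. \tag{8}$$

*Proof of Lemma 4.* Eq. (7) is trivial if $PM>L$ or $T>m^2$, so we exclude these cases. There are fewer than $2m$ windows of all lengths, and hence at most $2m^5$ relevant tuples $(L,W,M,P,t)$. For each tuple, apply Lemma 3 to every projector selected in Lemma 2, with $u=(28t+8)\ln m\le36t\ln m$. The total failure probability is at most $2m^{-3}$.

Suppose that no failure occurs, and take any program. Replacing $\mathbf\Pi^W$ by its approximation changes $\|\mathbf\Phi_W\mathbf\Pi^W\|_F$ by at most $\|\mathbf\Phi\|_F/m\le1\le\sqrt{\nu PM}$. Therefore

$$\|\mathbf\Phi_W\mathbf\Pi^W\|_F^2\le\Big(2\sqrt{\nu PM}+\sqrt{288\kappa_LT_W(\ln m)/q}\Big)^2\le8\nu PM+\frac{576\kappa_LT_W\ln m}q.$$

Summing over the $m/L$ windows and using Lemma 1 gives Eq. (7). Eq. (8) follows because the first term of Eq. (7) is then at most $\gamma/2$. $\square$

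It remains to estimate the parameters in Eq. (6).

**Lemma 5.** *The following bounds hold simultaneously for all powers of two $L\le m$.*

*(i) If $k=2$, then $\nu=1$ and $\kappa_L=\max_W|\mathcal S\cap W|$, where $W$ ranges over the $L$-windows.*

*(ii) If $k=2$ and $\mathcal S$ is uniformly random, then $\kappa_L\le4\ln m+2qL/m$ with probability at least $1-2m^{-3}$.*

*(iii) If $k\ge3$ and $\mathcal S$ is fixed, then $\nu\le10\ln m$ and $\kappa_L\le10\ln m+100(qL/m)\ln^2m$ with probability at least $1-8m^{-3}$.*

*Proof of Lemma 5.* (i) All entries of $\mathbf U=\mathbf S\mathbf H$ have square $1/m$, so $\nu=1$. Let $C$ be the class of $r\in[L]$. Summing characters over $C$ shows that $(\mathbf U_C\mathbf U_C^T)_{ss'}$ equals $(-1)^{\langle s,r\rangle+\langle s',r\rangle}/L$ if $s$ and $s'$ share a window, and is zero otherwise. This matrix is block diagonal, with rank-one blocks of norms $|\mathcal S\cap W|/L$.

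(ii) The comparison of sampling with and without replacement [12, Theorem 4] gives

$$\mathbb Ee^{|\mathcal S\cap W|}\le\big(1+(e-1)L/m\big)^q\le e^{2qL/m}.$$

By Markov's inequality, a given window violates the bound with probability at most $m^{-4}$. There are fewer than $2m$ windows.

(iii) Write $\mathbf U=\mathbf U'\mathbf D_3\mathbf H$, where $\mathbf U'$ has orthonormal rows and is independent of $\mathbf D_3$. Given $\mathbf U'$, each entry of $\mathbf U$ is a randomly signed sum whose squared coefficients total $1/m$. By Hoeffding's inequality, all entries have square at most $10(\ln m)/m$, except with probability $2m^{-3}$. This bounds $\nu$. The same entrywise bound holds for $\mathbf U'$, trivially if $k=3$ and by the same argument if $k\ge4$.

Fix such a $\mathbf U'$, with columns $\mathbf u'_j$, and fix a class $C$. Let $\mathbf r^j$ be the $j$-th row of $\mathbf H_C$, so that $\|\mathbf r^j\|_2^2=1/L$. Then $\mathbf U_C=\sum_j(\mathbf D_3)_{jj}\mathbf A_j$ with $\mathbf A_j=\mathbf u'_j\mathbf r^j$, and

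$$\sum_j\mathbf A_j\mathbf A_j^T=\frac1L\mathbf I,\qquad\sum_j\mathbf A_j^T\mathbf A_j\preceq\frac{10q\ln m}m\mathbf I.$$

Theorem 7 with $u=5\ln m$ gives

$$\|\mathbf U_C\|_2^2\le10\ln m\,\Big(\frac1L+\frac{10q\ln m}m\Big),$$

except with probability $2m^{-4}$. A union bound over fewer than $2m$ pairs $(L,C)$ finishes the proof. $\square$

We can now complete the proofs of the main results. Throughout, we use $T\ge Pm$.

*Proof of the lower bound in Theorem 2(a).* For each power of two $L\le m$, choose $\mathcal S_L\subseteq\mathcal S$ with one element in each $L$-window that meets $\mathcal S$. A program that computes $\mathbf\Phi$ captures all of the transform with the same signs and sample set $\mathcal S_L$. That transform has $N(L)$ rows, and $\nu=\kappa_L=1$ by Lemma 5(i). With high probability, Lemma 4 holds for all $\log_2m+1$ of these transforms.

Let $L$ be the least power of two with $L\ge16PM$. If $L\le m$, then Eq. (8) gives $T\ge mN(L)/(1152\ln m)$, and $N(L)\ge N(PM)/32$. If $L>m$, then $N(PM)\le16$ and $T\ge Pm$ suffices. $\square$

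*Proof of the lower bounds in Theorems 2(b) and 3.* With high probability, Lemma 4 holds, $\nu\le\nu_0$, and $\kappa_L\le a+bqL/m$ for all $L$. Here Lemma 5 supplies

$$(\nu_0,a,b)=\begin{cases}(1,\ 4\ln m,\ 2)&\text{in Theorem 2(b)},\\(10\ln m,\ 10\ln m,\ 100\ln^2m)&\text{in Theorem 3}.\end{cases}$$

Let $L$ be the least power of two with $L\ge16\nu_0PM/\gamma$. If $L>m$, then $\gamma^2m^2/(PM)<16\nu_0m$, so $\tau\le(1+16\nu_0)T$. Otherwise Eq. (8) applies. Since $L<32\nu_0PM/\gamma$, it gives

$$T\ge\frac{\gamma m}{2304\ln m}\min\Big\{\frac qa,\ \frac{\gamma m}{32\,b\,\nu_0PM}\Big\}.$$

Together with $T\ge Pm$, this is $\Omega(\tau/\log^2m)$ in the first case and $\Omega(\tau/\log^4m)$ in the second. $\square$

*Proof of Theorem 4.* It suffices to establish Eq. (7) with $P=1$ and with $576$ replaced by a constant depending on $c$, since the preceding proof then applies. As before, we may assume $M\le L$ and $T\le m^2$.

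Fix $\mathbf\Phi$ and a bit program. Let $Z_W$ and $Z_W'$ be the states before and after the segment of window $W$, and put $\boldsymbol\mu_W=\mathbb E[\mathbf x_W\mid Z_W,Z_W']$. Prescribing all these states imposes a separate condition on each $\mathbf x_W$. Conditioned on all of them, the windows are therefore independent with means $\boldsymbol\mu_W$. Even a decoder that sees all the states has mean squared error at least

$$\sum_W\mathbb E\|\mathbf\Phi_W(\mathbf x_W-\boldsymbol\mu_W)\|_2^2=m-\sum_W\mathbb E\|\mathbf\Phi_W\boldsymbol\mu_W\|_2^2. \tag{9}$$

Since $\mathbf x_W$ is independent of $Z_W$, the matrix $\mathbf\Gamma=\mathbb E[\boldsymbol\mu_W\boldsymbol\mu_W^T\mid Z_W=z]$ depends only on $z$ and on the instructions of the segment. Jensen's inequality gives $\mathbf 0\preceq\mathbf\Gamma\preceq\mathbf I$. Given $Z_W=z$, Pinsker's inequality and the independence of the entries bound its trace by mutual information:

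$$\tfrac12\operatorname{Tr}\mathbf\Gamma\le\sum_{i\in W}I(x_i;Z_W')\le I(\mathbf x_W;Z_W')\le M\ln2.$$

Segments of length $t\ge L$ yield at most $2^Mm^{ct}\le m^{(c+1)t}$ matrices $\mathbf\Gamma$, and this family does not depend on $\mathbf\Phi$. Apply Lemma 3 to each $\mathbf X=\mathbf\Gamma^{1/2}$ with $u=((c+1)t+8)\ln m$, and take a union bound over the windows and over $t\le m^2$. Except with probability $2m^{-3}$, every program, window and incoming state satisfy

$$\mathbb E\big[\|\mathbf\Phi_W\boldsymbol\mu_W\|_2^2\mid Z_W=z\big]=\|\mathbf\Phi_W\mathbf\Gamma^{1/2}\|_F^2\le4\nu M+\frac{16(c+9)\kappa_LT_W\ln m}q.$$

Averaging over $z$, summing over $W$ and using Eq. (9) gives the required inequality. $\square$

## 4 CONSEQUENCES FOR ONLINE HASHING

Table 1 collects the one-pass bounds for exact computation.

**Table 1:** Time per input entry in one pass with $3q\le M\le m$ registers.

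| Rounds | Random rows | First $q$ rows |
|---|---|---|
| 1 | $O(\log 2q)$, even with $M=q$ | $O(\log 2q)$, even with $M=q$ |
| 2 | $\widetilde\Theta(\min\{q,m/M\})$ | $O(\log m)$ |
| 3 | $\widetilde\Theta(\min\{q,m/M\})$ | $\widetilde\Theta(\min\{q,m/M\})$ |
| 4 or more | $\widetilde\Omega(\min\{q,m/M\})$ | $\widetilde\Omega(\min\{q,m/M\})$ |

FROSH sketches $n$ points in $\mathbb R^d$ into $\ell$ rows, taking $q=\ell/2$ and $m=\Theta(d)$. It applies the transform by row operations, so a register is a row and an instruction costs $\Theta(d)$. Its space budget corresponds to $M=\Theta(\ell)$.

By Theorem 1, each chunk can be accumulated directly into the $\ell/2$ empty rows of the sketch, with no buffer and in total time $O(nd\log\ell)$. By Theorem 2, a second round raises the optimal expected cost of this step to $\widetilde\Theta(nd\min\{\ell,d/\ell\})$. For $\ell\le\sqrt d$, this matches the $O(nd\ell)$ cost of plain FD up to logarithmic factors, so the polynomial speed-up of FROSH is lost.

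These conclusions are asymptotic and concern row operations. They do not cover fast matrix multiplication across the $d$ columns. Nor do they restrict other sketches, such as sparse embeddings [16], which can be streamed directly.

## 5 CONCLUSION

In this paper, we showed that the space-efficient streaming of the SRHT depends on having a single round. One round needs no buffer at all. With two rounds, the optimal cost is polynomially larger unless the sampled rows are clustered, the output is very short, or the memory is nearly as large as the input. With three or more rounds, clustering no longer helps.

The bounds are tight up to logarithmic factors for two rounds, and for three rounds in one pass with exact output. We have not obtained matching algorithms for three rounds with several passes, or for four or more rounds. Lower bounds with random access to the input also remain open.
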